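# Order-Robust Zeroth-Order Optimization via Guarded Hierarchical Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zeroth-order global optimization when the learner does not know whether its $n$ evaluations are exact, noisy, or taken from an adversarial sequence of functions whose average is the objective. Let $D$ be the dimension of the search tree and $d$ the near-optimality dimension. The best known method with the optimal adversarial simple regret $n^{-1/(D+2)}$ guarantees $n^{-1/\min\{d+3,D+2\}}$ under noise, whereas non-robust methods achieve $n^{-1/(d+2)}$. We give a parameter-free algorithm that attains both optimal rates, up to logarithmic factors. With exact evaluations, robustness does carry a polynomial price. We determine the whole trade-off and show that the same algorithm attains it. Finally, we find the optimal rate for *certifying* the value of a solution, which is strictly slower than the rate for finding one when $D>2d+2$.

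## 1. Introduction

Global optimization from function values alone is a basic tool for tuning learning systems and designing experiments. The optimizer spends a budget of evaluations, recommends one point, and is judged by the suboptimality of that point, called its *simple regret*.

The usual approach explores a tree of nested cells and refines those that look promising (Kleinberg et al., 2008; Bubeck et al., 2011; Munos, 2011). It only requires the objective to be smooth around one maximizer, and the smoothness need not be known (Grill et al., 2015). In particular, the StroquOOL algorithm of Bartlett et al. (2019) has regret $\tilde O(n^{-1/(d+2)})$ with noise and $\tilde O(n^{-1/d})$ without. Here $d$ is the near-optimality dimension, which can be much smaller than the dimension $D$ of the tree.

These guarantees need every evaluation to be an unbiased view of the same function. This fails when the objective is an average over users or data that arrive in an uncontrolled order. Gabillon et al. (2020) formalized that situation as *order-robust optimization*:

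1. An adversary fixes functions $f_1,\dots,f_n\colon\mathcal X\to[0,1]$.
2. In round $t$, the learner queries a point $x_t$ and observes $f_t(x_t)$.
3. After round $n$, the learner recommends a point, which is evaluated on $f=\frac1n\sum_t f_t$.

Adversarial bandit algorithms (Kleinberg, 2004; Podimata and Slivkins, 2021) do not solve this problem, because a point that was good when it was played may be poor on average. The main difficulty is that a point discovered in round $m$ has $m$ unobserved past values. Balancing the resulting uncertainty $m/n$ against the search error $m^{-1/(d+2)}$ gives the rate $n^{-1/(d+3)}$.

This exponent appears in the best result that we know of. The VROOM algorithm of Gabillon et al. (2020) has adversarial regret $\tilde O(n^{-1/(D+2)})$ and stochastic regret $\tilde O(n^{-1/\min\{d+3,D+2\}})$. That work leaves open whether a robust method can reach $d+2$, and what it can gain from exact evaluations. For the related problem of identifying the best of finitely many arms, Abbasi-Yadkori et al. (2018) proved that robustness is incompatible with optimal stochastic error probabilities.

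**Our contributions.** We answer both questions with one algorithm, *guarded hierarchical search* (GHS). It needs only the tree and the budget. The table gives the exponent $a$ in the regret bound $\tilde O(n^{-a})$.

| | Adversarial | Noisy | Noiseless |
|---|---|---|---|
| StroquOOL | no guarantee | $\frac1{d+2}$ | $\frac1d$ |
| VROOM | $\frac1{D+2}$ | $\frac1{\min\{d+3,\,D+2\}}$ | as with noise |
| GHS | $\frac1{D+2}$ | $\frac1{d+2}$ | $\frac1d\Big(1-\frac1{\max\{d+1,\,D-d+2\}}\Big)$ |

The first two exponents of GHS are minimax optimal. The third is optimal among algorithms that have the minimax adversarial rate at every smoothness level. Thus robustness costs only logarithmic factors under noise, and a polynomial factor without it.

The algorithm has two components. The first is a sampler that evaluates small cells before they are known to matter. It follows the rank-based sampling of Abbasi-Yadkori et al. (2018) and Gabillon et al. (2020), and keeps one ranking per sample size as Bartlett et al. (2019) do.

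The second is the recommendation rule. We use adversarial confidence bounds only to decide which candidates are eligible, in the manner of safe policy improvement (Thomas et al., 2015), and we rank eligible candidates by stochastic bounds. The eligibility threshold comes from uniform sampling alone. Our main observation is that a small near-optimality dimension forces this threshold to lie well below the optimum. This leaves enough room for the best cell to pass, even when no algorithm could certify its value to the desired accuracy.

## 2. Setup and preliminaries

### 2.1. The model

The domain $\mathcal X$ carries a tree of *cells*. The only cell of depth $0$ is $\mathcal X$, and each cell is partitioned into $K\ge2$ nonempty children. We write $P_h(x)$ for the depth-$h$ cell containing $x$, and $f^*=\sup f$. We use the standard assumptions of this literature, with $\nu>0$ and $\rho\in(0,1)$.

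**Assumption 1.** The objective $f\colon\mathcal X\to[0,1]$ has a maximizer $x^*$ such that $f\ge f^*-\nu\rho^h$ on $P_h^*:=P_h(x^*)$ for all $h\ge0$.

**Assumption 2.** For all $h\geq 0$, at most $C\rho^{-dh}$ cells of depth $h$ contain a point with $f(x)\ge f^*-3\nu\rho^h$.

Let $\mathcal F(\nu,\rho)$ be the class defined by Assumption 1, and $\mathcal F(\nu,\rho,C,d)$ the class defined by both. The dimension $D$ of the tree is given by
$$K=\rho^{-D}.$$
Assumption 2 forces $C\ge1$ and always holds with $d=D$, so we take $0\le d\le D$.

### 2.2. Simple regret: adversarial, noisy and noiseless

In round $t=1,\dots,n$, the learner queries $x_t$ and observes $y_t\in[0,1]$. It then recommends $\hat x$ and incurs
$$\operatorname{Reg}(n)=f^*-\mathbb E f(\hat x).$$
It is not told which of the following worlds it is in.

- *Adversarial:* $y_t=f_t(x_t)$ for a sequence fixed in advance, and $f=\frac1n\sum_tf_t$. No regularity is required of the individual $f_t$.
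- *Noisy:* $y_t$ has mean $f(x_t)$, conditionally on the past and on the learner's draws in round $t$.
- *Noiseless:* $y_t=f(x_t)$. This is a special case of both other worlds.

The notation $\tilde O$ hides factors $c(\log n)^{c'}$, where $c,c'$ depend only on $(K,\nu,\rho,C,d)$. The phrase "for large $n$" refers to a threshold with the same dependence. Since the regret is at most $1$, it suffices to prove $\tilde O$ bounds for large $n$.

## 3. Sampling from a ranked tree

### 3.1. Basic setup

Set
$$H=\lceil\log^2n\rceil,\qquad L=2H\log K,\qquad \mathcal G=\{1,2,4,\dots\}\cap[1,n],\qquad s=\lceil3|\mathcal G|L\rceil,$$
and assume $n\ge16L$. The algorithm uses only cells of depth at most $H$. Fix one point in each cell of depth $H$, and call these points *leaves*. A cell $P$ of depth $h$ contains a fraction $\lambda(P)=K^{-h}$ of the leaves. We write $f(P)$ for the average of $f$ over them, and likewise $f_t(P)$.

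### 3.2. The sampling rule

Most rounds select a cell $Q_t$ and query a uniformly random leaf $x_t\in Q_t$. Such a round is a *sample* of every cell $P$ with $x_t\in P\subseteq Q_t$. Once $P$ has $k$ samples, $\mu_k(P)$ denotes the average observation in the first $k$ of them.

For $m\in\mathcal G$, the *record* $z_m$ is the query with the largest observation in rounds $1,\dots,m$. All ties are broken by a fixed rule.

Each round is independently given one of three types, with probability $1/3$ each.

1. *Uniform round.* Select $Q_t=\mathcal X$.
2. *Search round.* Independently draw $h\in\{0,\dots,H\}$ and $k\in\mathcal G$ uniformly, and $r\in\{1,\dots,n\}$ with probability proportional to $1/r$. Sort the depth-$h$ cells that have at least $k$ samples by decreasing $\mu_k$. Select the $r$-th one as $Q_t$, or $\mathcal X$ if there are fewer than $r$.
3. *Check round.* Draw $m\in\mathcal G$ uniformly. If $m<t$, query $z_m$; otherwise query any leaf. No cell is selected or sampled.

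Let $\pi_t(Q)$ be the probability, given the past, that round $t$ selects $Q$. Let $I_t(P)$ indicate that round $t$ is a sample of $P$. Its conditional mean is known to the learner:
$$p_t(P)=\sum_{Q\supseteq P}\pi_t(Q)\frac{\lambda(P)}{\lambda(Q)}>0.\tag{1}$$
Given the past and $I_t(P)=1$, the query is uniform over the leaves of $P$. This is why a round that selects a strict descendant of $P$ does not count as a sample of $P$.

### 3.3. Estimators

The uniform rounds provide the estimate and width
$$\hat f(P)=\frac{3}{n\lambda(P)}\sum_{t\text{ uniform}}y_t\mathbf 1\{x_t\in P\},\qquad w(P)=4\sqrt{\frac{L}{n\lambda(P)}}.$$
From all samples, we form an adversarial and a stochastic lower confidence bound:
$$A(P)=\max_{k\in\mathcal G}\frac1n\Big(\sum_{t=1}^n\frac{y_tI_t(P)}{p_t(P)+1/k}-kL\Big),\qquad S(P)=\max_{k}\Big(\mu_k(P)-\sqrt{L/k}\Big).$$
The second maximum is over those $k\in\mathcal G$ for which $\mu_k(P)$ is defined. The bound $A$ uses the implicit exploration estimator of Kocák et al. (2014) and Neu (2015).

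Finally, for $m\in\mathcal G$ with $m\le n/2$, let $v_m$ be the smallest value among the observation that defined $z_m$ and the observations of the check rounds $t>m$ that drew $m$.

**Lemma 1.** *Outside an event of probability $O(K^{-H}\log n)$, the following hold for all cells $P$, all $k\in\mathcal G$, and all $m\in\mathcal G$ with $m\le n/2$.*

*(a) In every world, $|\hat f(P)-f(P)|\le w(P)$ if $w(P)\le1$.*

*(b) In the adversarial world, $A(P)\le f(P)$ and $v_m-(m+s)/n\le f(z_m)$.*

*(c) In the noisy world, $|\mu_k(P)-f(P)|\le\sqrt{L/k}$ whenever $\mu_k(P)$ is defined. Moreover, $v_m\le f(z_m)+2s/n$ and*
$$A(P)\ge f(P)-\frac2n\Big(kL+\sum_{t=1}^n\frac1{1+kp_t(P)}\Big).\tag{2}$$

The proof is in Appendix A.

### 3.4. Analysis of the sampler

The next lemma describes how fast the sampler descends towards $x^*$. With noise, let $\bar d=d+2$ and let $k_h$ be the least power of two that is at least $\max\{1,L/(\nu\rho^h)^2\}$. Without noise, we may instead take $\bar d=d$ and $k_h=1$.

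**Lemma 2.** *Let $f\in\mathcal F(\nu,\rho,C,d)$, in the noisy or noiseless world. There is a deterministic $M\ge1$ with $M=O(\log^8n)$ such that the following holds on the event of Lemma 1, except with probability $He^{-L}$. For each $h\le H$ with $M\rho^{-\bar dh}\le n$:*

*(a) if $h\ge1$, then $P^*_h$ has at least $k_h$ samples by time $M\rho^{-\bar dh}$;*

*(b) $\pi_t(P_h^*)\ge\rho^{dh}/M$ whenever $M\rho^{-\bar dh}<t\le n$.*

We call the event on which the applicable conclusions of Lemmas 1 and 2 hold the *good event*. Its complement has probability $\delta_n=O(K^{-H}\log n)$, which decays faster than any power of $n$.

By (1), selecting an ancestor of $P_h^*$ also produces samples of $P_h^*$. These early samples control the past of the cell, as follows.

**Proposition 1.** *Let $f\in\mathcal F(\nu,\rho,C,d)$ in the noisy world. Put $\theta=\frac{D-d}{d+2}$ and $\vartheta=\max\{1,\theta\}$. On the good event, for all $h\le H$ and $\omega\in[1/n,1]$, with $\varepsilon=\rho^h$,*
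$$f^*-A(P_h^*)\le\tilde O\Big(\varepsilon+\omega+\frac1{\omega n\varepsilon^d}+\big(\omega\varepsilon^Dn^{1+\theta}\big)^{-1/\vartheta}\Big).\tag{3}$$

Both results are proved in Appendix B.

## 4. Guarded hierarchical search

### 4.1. The guard

Define the *guard*
$$\beta=\max_{P:\,w(P)\le1}\big(\hat f(P)-2w(P)\big),$$
and let $P_0$ attain it. Write $\Gamma=f^*-\beta$. By Lemma 1(a), on the good event,
$$f^*-f(P_0)+w(P_0)\;\le\;\Gamma\;\le\;\min_{P:\,w(P)\le1}\big(f^*-f(P)+3w(P)\big).\tag{4}$$
The upper bound shows that any candidate with value at least $\beta$ is good enough in the adversarial world. The lower bound shows that the guard cannot be too demanding.

**Lemma 3.** *Let $f\in\mathcal F(\nu,\rho,C,d)$. For large $n$, on the good event,*
$$\Gamma\ge\min\{\nu\rho,C^{-1/2}\}\,n^{-1/(D-d+2)}.$$

*Proof.* Let $\gamma=n^{-1/(D-d+2)}$ and choose $h$ with $\rho\gamma<\rho^h\le\gamma$. For large $n$ we have $h\le H$. If $f^*-f(P_0)\ge\nu\rho^h$, the claim follows from (4).

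Otherwise, by Markov's inequality, at least two thirds of the leaves of $P_0$ satisfy $f\ge f^*-3\nu\rho^h$. By Assumption 2, such leaves make up at most a fraction $C\rho^{-dh}K^{-h}\le C\gamma^{D-d}$ of all leaves. Hence $n\lambda(P_0)\le\frac32Cn\gamma^{D-d}=\frac32C\gamma^{-2}$. This gives $w(P_0)\ge\gamma/\sqrt C$, and (4) applies again. ∎

### 4.2. The algorithm

GHS runs the sampler for $n$ rounds and forms the following candidates. Each has a *certificate*, meant for the adversarial world, and a *score*, meant for the other two.

| Candidate | Certificate | Score |
|---|---|---|
| The fallback cell $P_0$ | $\beta$ | $\beta$ |
| Each cell $P$ with a sample | $A(P)$ | $S(P)$ |
| Each record $\{z_m\}$ with $m\le n/2$ | $v_m-(m+s)/n$ | $v_m$ |

The recommendation rule takes an optional tolerance $\alpha\in[0,1]$, with default value $\alpha=0$.

> **(GHS)** Call a candidate *eligible* if its certificate is at least $\beta-\alpha$. Let $\hat P$ be an eligible candidate with the highest score. Recommend a uniformly random leaf of $\hat P$.

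The fallback is always eligible. At most $n(H+1)$ cells receive samples, and $O(n)$ cells have $w(P)\le1$, so the algorithm runs in time polynomial in $n$.

## 5. Analysis and results

The upper bounds below are proved in Appendix C, and the lower bounds in Appendix D. In the lower bounds, $C_0$ is a constant depending only on $(K,\rho)$, and $c>0$ depends only on $(K,\rho,d)$.

**Adversarial and noisy regret.** Our first result shows that the two minimax rates are compatible.

**Theorem 1.** *Against every adversarial sequence, GHS satisfies*
$$\operatorname{Reg}(n)\le\alpha+\min_P\Big(f^*-f(P)+12\sqrt{\tfrac{L}{n\lambda(P)}}\Big)+\delta_n,\tag{5}$$
*where $P$ ranges over cells of depth at most $H$. If $f\in\mathcal F(\nu,\rho)$, this is $\alpha+\tilde O(n^{-1/(D+2)})$. In the noisy world, for every $f\in\mathcal F(\nu,\rho,C,d)$ and every $\alpha$,*
$$\operatorname{Reg}(n)=\tilde O\big(n^{-1/(d+2)}\big).$$

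Lower bounds with these exponents are classical (Bubeck et al., 2011; Locatelli and Carpentier, 2018). We include a version for the exact classes used here.

**Proposition 2.** *Let $0<d\le D$ and let $n$ be large. Every algorithm has regret at least $cn^{-1/(d+2)}$ on some noisy instance in $\mathcal F(1,\rho,C_0,d)$. It also has regret at least $cn^{-1/(D+2)}$ on some adversarial sequence with average in $\mathcal F(1,\rho)$.*

**Noiseless regret.** With exact evaluations, the same algorithm is faster, and its rate depends on the tolerance.

**Theorem 2.** *In the noiseless world, for $f\in\mathcal F(\nu,\rho,C,d)$ with $d>0$, GHS satisfies*
$$\operatorname{Reg}(n)=\tilde O\Big(\big(n\max\{\alpha,\;n^{-1/(D-d+2)},\;n^{-1/(d+1)}\}\big)^{-1/d}\Big).$$

If $d=0$, the theorem applies with arbitrarily small positive $d$, so the regret decays faster than any power of $n$. For $d>0$, the trade-off cannot be improved.

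**Theorem 3.** *Let $0<d\le D$, and let $D'>0$ satisfy $D'\ge D-d$. Suppose that an algorithm has regret at most $a$ on all adversarial sequences with average in $\mathcal F(1,K^{-1/D'})$. Then, on some noiseless instance in $\mathcal F(1,\rho,C_0,d)$,*
$$\operatorname{Reg}(n)\ge c\,\big(n\max\{a,\;n^{-1/(d+1)}\}\big)^{-1/d}.$$

**Corollary 1.** *Let $0<d\le D$, and consider the best exponent of the noiseless regret on $\mathcal F(1,\rho,C_0,d)$.*

*(a) Among algorithms with adversarial regret $n^{-1/(D'+2)+o(1)}$ on $\mathcal F(1,K^{-1/D'})$ for every $D'>0$, it equals*
$$\frac1d\Big(1-\frac1{\max\{d+1,\,D-d+2\}}\Big).$$

*(b) If that guarantee is required only for the known value $D'=D$, it equals $\frac1d\big(1-\frac1{D+2}\big)$.*

*Proof.* For (a), use GHS with $\alpha=0$, and apply Theorem 3 with $D'\downarrow D-d$. For (b), take $\alpha=n^{-1/(D+2)}$ and $D'=D$. ∎

**Certified values.** A natural alternative to (GHS) is to recommend the candidate with the best certificate and to bound the regret by the error of that certificate. Our last result shows that this argument cannot give Theorem 1.

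Call a number $V$ output by an algorithm *valid* if $\mathbb P(V\le f^*)\ge3/4$ against every adversarial sequence.

**Theorem 4.** *Let $d>0$, $D>2d+2$, and*
$$d_c=1+\frac{D(d+2)}{D+2}\in(d+2,\,d+3).$$
*For large $n$, the number $V=\max\{0,\max_PA(P)\}$ is valid. On noisy instances in $\mathcal F(\nu,\rho,C,d)$ it satisfies $\mathbb E(f^*-V)_+=\tilde O(n^{-1/d_c})$. Conversely, every valid output satisfies $\mathbb E(f^*-V)_+\ge cn^{-1/d_c}$ on some noisy instance in $\mathcal F(1,\rho,C_0,d)$.*

Since $d_c\to d+3$ as $D\to\infty$, the exponent $d+3$ is the high-dimensional limit for certification, although it is not a limit for optimization.

*Remark.* We have not optimized logarithmic factors. Our results cover bounded noise and zero noise. We do not determine the optimal interpolation for a noise level that vanishes with $n$.

## Appendix A. Concentration of the estimators

Write $\mathbb E_t$ for expectation given the rounds before $t$. If $Z_t$ is adapted, $c_t$ is predictable and $\mathbb E_te^{Z_t}\le e^{c_t}$, then Markov's inequality gives
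$$\mathbb P\Big(\sum_tZ_t>\sum_tc_t+L\Big)\le e^{-L}.\tag{A.1}$$

*Proof of Lemma 1.* There are at most $2K^H$ cells, so the lemma consists of $O(K^H\log n)$ inequalities. It suffices to show that each fails with probability at most $2e^{-L}=2K^{-2H}$.

**Uniform estimates.** Let $p=\lambda(P)/3$. The quantity $n\hat f(P)$ is a sum of $n$ terms in $[0,1/p]$. Their conditional variances are at most $1/p$, and their conditional means add up to $nf(P)$.

We use Bernstein's inequality for martingales (Freedman, 1975). A martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2vL}+2bL/3$ with probability at most $e^{-L}$. With $u=L/(np)$, this gives $|\hat f(P)-f(P)|\le\sqrt{2u}+2u/3$. If $w(P)\le1$, then $u\le1$, and the bound is at most $(\sqrt2+2/3)\sqrt u\le w(P)$.

**Cell certificates.** Fix $P$ and $k$. Put $\gamma=1/k$, $p_t=p_t(P)$ and $X_t=y_tI_t(P)/(p_t+\gamma)$.

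For the upper bound we follow Neu (2015). With $u=\gamma y_tI_t(P)/p_t$, we have $\gamma X_t\le u/(1+u)\le\log(1+u)$. In the adversarial world, it follows that $\mathbb E_te^{\gamma X_t}\le1+\gamma f_t(P)$. By (A.1), $\sum_tX_t\le nf(P)+kL$, as required.

In the noisy world,
$$\mathbb E_tX_t=\frac{p_tf(P)}{p_t+\gamma}\ge f(P)-\frac1{1+kp_t},\qquad\gamma\,\mathbb E_tX_t^2\le\frac1{1+kp_t}.$$
Apply (A.1) to $-\gamma X_t$, using $e^{-u}\le1-u+u^2/2$ for $u\ge0$. We obtain
$$\sum_tX_t\ge nf(P)-\frac32\sum_t\frac1{1+kp_t}-kL,$$
which implies (2).

**Sample means.** Let $J_t$ indicate that round $t$ is one of the first $k$ samples of $P$. In the noisy world, given the past and $J_t=1$, the observation has mean $f(P)$. By Hoeffding's lemma, $Z_t=J_t\big(\pm\eta(y_t-f(P))-\eta^2/8\big)$ satisfies $\mathbb E_te^{Z_t}\le1$. Taking $\eta=\sqrt{8L/k}$ in (A.1) gives $|\mu_k(P)-f(P)|\le\sqrt{L/(2k)}$ whenever $k$ samples are collected.

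**Records.** Condition on the first $m$ rounds, which fixes $z_m$. Each later round is a check round that draws $m$ with probability $q=1/(3|\mathcal G|)$, and $qs\ge L$.

In the adversarial world, the claim is trivial if $m+s\ge n$. Otherwise, consider the $s$ rounds $t>m$ with the smallest values of $f_t(z_m)$. With probability at least $1-e^{-L}$, one of them checks $z_m$. In that case $f_t(z_m)\ge v_m$ in the other $n-m-s$ rounds after $m$, so $f(z_m)\ge v_m-(m+s)/n$.

In the noisy world, put $\eta=2s/n$. We may assume $f(z_m)+\eta\le1$. By Markov's inequality, a check returns a value below $f(z_m)+\eta$ with conditional probability at least $\eta$. The probability that this never happens is at most $(1-q\eta)^{n/2}\le e^{-L}$. ∎

## Appendix B. Guarantees for the sampler

*Proof of Lemma 2.* Let $\Lambda=3(H+1)|\mathcal G|(1+\log n)$. A cell of rank $r$ in any of the sorted lists is selected with probability at least $1/(r\Lambda)$. This covers all ranks, because each list has at most $n$ cells. Define $t_0=0$ and
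$$t_h=t_{h-1}+\big\lceil2KC\Lambda\rho^{-d(h-1)}(k_h+L)\big\rceil.$$
By the definition of $k_h$, there is $M=O(H\Lambda L)=O(\log^8n)$ such that $M\ge C\Lambda$ and $t_h\le M\rho^{-\bar dh}$ for all $h\le H$.

We have $\mathbb E_te^{-I_t(P)}\le e^{-p_t(P)/2}$. Hence, by (A.1), except with probability $He^{-L}$,
$$\sum_{t_{h-1}<t\le t_h}I_t(P_h^*)\ \ge\ \frac12\sum_{t_{h-1}<t\le t_h}p_t(P_h^*)-L\tag{B.1}$$
for all $1\le h\le H$ with $t_h\le n$.

We show by induction on $h$ that $\pi_t(P^*_h)\ge\rho^{dh}/(C\Lambda)$ for $t_h<t\le n$. This proves (b), and (a) is obtained along the way. For $h=0$, the uniform rounds give $\pi_t(\mathcal X)\ge1/3$.

Suppose that the claim holds at depth $h-1$ and that $t_h\le n$. By (1), $p_t(P_h^*)\ge\rho^{d(h-1)}/(KC\Lambda)$ for $t>t_{h-1}$. By (B.1), $P_h^*$ then has at least $k_h$ samples by time $t_h$. In particular $k_h\in\mathcal G$.

Now let $P$ be ranked at least as high as $P^*_h$ in the list $(h,k_h)$, at any later time. With noise, Lemma 1(c) gives
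$$f(P)\ge f(P_h^*)-2\sqrt{L/k_h}\ge f^*-3\nu\rho^h.$$
Without noise, the first sample of $P$ has value at least $f^*-\nu\rho^h$. In both cases, $P$ is one of the cells counted in Assumption 2. The rank of $P^*_h$ is therefore at most $C\rho^{-dh}$, which completes the induction. ∎

*Proof of Proposition 1.* We first show that, for $M<t\le n$,
$$p_t(P_h^*)\ge\frac1{KM}\min\big\{\varepsilon^d,\ \varepsilon^D(t/M)^\theta\big\}.\tag{B.2}$$
Let $i\le h$ be the largest depth with $M\rho^{-(d+2)i}<t$. If $i=h$, then (B.2) follows from Lemma 2(b). If $i<h$, then $\rho^{-i}\ge\rho(t/M)^{1/(d+2)}$. Keeping only the ancestor $P_i^*$ in (1), and using $\rho^{D-d}\ge1/K$, we get
$$p_t(P^*_h)\ge\frac{\rho^{di}K^{i-h}}M=\frac{\varepsilon^D\rho^{-(D-d)i}}M\ge\frac{\varepsilon^D(t/M)^\theta}{KM}.$$

Next, choose $k\in\mathcal G$ with $\omega n/2\le k\le\omega n$, and put $u=KM^{1+\theta}/(k\varepsilon^Dn^\theta)$. For $t>M$, (B.2) gives
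$$\frac1{1+kp_t(P_h^*)}\le\frac{KM}{k\varepsilon^d}+\min\{1,u(n/t)^\theta\}\le\frac{KM}{k\varepsilon^d}+u^{1/\vartheta}\,\frac nt.$$
The last step uses $\min\{1,x\}\le x^{1/\vartheta}$ and $\theta\le\vartheta$. Each round $t\le M$ contributes at most $1$ to the sum in (2). Since $f(P_h^*)\ge f^*-\nu\varepsilon$, we conclude that
$$f^*-A(P_h^*)\le\nu\varepsilon+2\omega L+\frac{2M}n+\frac{2KM}{k\varepsilon^d}+2u^{1/\vartheta}(1+\log n).$$
As $1/n\le\omega$ and $k\ge\omega n/2$, this is (3). ∎

## Appendix C. Regret guarantees for guarded hierarchical search

We have $\operatorname{Reg}(n)=f^*-\mathbb Ef(\hat P)$. It therefore suffices to bound $f^*-f(\hat P)$ on the good event and to add $\delta_n$.

*Proof of Theorem 1.*

**Adversarial world.** By Lemma 1(a,b), every certificate is at most the value of its candidate. Hence $f(\hat P)\ge\beta-\alpha$, and (4) gives (5). Cells with $w(P)>1$ may be included in the minimum, because the bound is trivial for them.

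For $f\in\mathcal F(\nu,\rho)$, take $P=P_h^*$, where $h$ is the least integer with $\rho^h\le(L/n)^{1/(D+2)}$. Then $h\le H$ for large $n$, and $K^h\le K(n/L)^{D/(D+2)}$. The minimum in (5) is thus at most $(\nu+12\sqrt K)(L/n)^{1/(D+2)}$.

**Noisy world.** By Lemma 1(a,c), no score exceeds the value of its candidate by more than $2s/n$. Since $\hat P$ has the highest eligible score,
$$f(\hat P)\ge(\text{score of any eligible candidate})-2s/n.\tag{C.1}$$

Let $h$ be the largest integer with $M\rho^{-(d+2)h}\le n$, and let $\varepsilon=\rho^h$. For large $n$, we have $1\le h\le H$ and $n^{-1/(d+2)}\le\varepsilon\le\tilde O(n^{-1/(d+2)})$. By Lemma 2(a), the cell $P_h^*$ has $k_h$ samples, so
$$S(P^*_h)\ge f(P_h^*)-2\sqrt{L/k_h}\ge f^*-3\nu\varepsilon.$$
If $A(P_h^*)\ge\beta-\alpha$, this candidate is eligible and (C.1) proves the claim.

Suppose instead that $A(P_h^*)<\beta-\alpha$. Apply Proposition 1 with $\omega=\varepsilon^{2/(1+\vartheta)}\in[\varepsilon,1]$. Since $n\ge\varepsilon^{-(d+2)}$ and $1+\theta=\frac{D+2}{d+2}$, both $n\varepsilon^d$ and $\varepsilon^Dn^{1+\theta}$ are at least $\varepsilon^{-2}$. The last two terms of (3) are then at most $\varepsilon^2/\omega\le\omega$ and $(\varepsilon^2/\omega)^{1/\vartheta}=\omega$. Therefore
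$$\Gamma<f^*-A(P^*_h)\le\tilde O(\omega).\tag{C.2}$$
There are two cases.

- If $D\le2d+2$, then $\vartheta=1$ and $\omega=\varepsilon$. Applying (C.1) to the fallback gives $f^*-f(\hat P)\le\Gamma+2s/n=\tilde O(\varepsilon)$.
- If $D>2d+2$, then $\vartheta=\theta$ and $\omega=\tilde O(n^{-2/(D+2)})$. Since $D+2>2d$, we have $\frac2{D+2}>\frac1{D-d+2}$. For large $n$, (C.2) thus contradicts Lemma 3, so this case does not occur. ∎

*Proof of Theorem 2.* Without noise, $v_m=f(z_m)$. No score then exceeds the value of its candidate, and (C.1) holds without the term $2s/n$.

We claim that every record with $m\le n/2$ satisfies
$$f^*-v_m\le(\nu/\rho)(M/m)^{1/d}.\tag{C.3}$$
Let $h$ be the largest integer with $M\rho^{-dh}\le m$, which is at most $H$ for large $n$. If $h\ge1$, Lemma 2(a) shows that $P^*_h$ was sampled by time $m$. Hence $f^*-v_m\le\nu\rho^h$, which gives (C.3). If $h\le0$, the right side of (C.3) exceeds $\nu$, and Assumption 1 at depth $0$ applies.

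Put $G=\min\{\Gamma+\alpha,1\}$. The fallback ensures $f^*-f(\hat P)\le G$. By Lemma 3, there is a constant $c_1>0$ with
$$G\ge\max\{\alpha,\;c_1n^{-1/(D-d+2)}\}\ge c_1n^{-1/2}.\tag{C.4}$$
In particular, $s\le nG/4$ for large $n$. Choose $m\in\mathcal G$ with $nG/8\le m\le nG/4$, and let
$$E=\frac\nu\rho\Big(\frac{8M}{nG}\Big)^{1/d}.$$
By (C.3), the record $z_m$ has score at least $f^*-E$ and certificate at least $f^*-E-G/2$.

If $E\le G/2$, this certificate is at least $f^*-G\ge\beta-\alpha$. The record is then eligible, and $f^*-f(\hat P)\le E$. If $E>G/2$, then $f^*-f(\hat P)\le G<2E$. In both cases,
$$f^*-f(\hat P)\le\min\{G,2E\}.$$
By (C.4), $2E=\tilde O\big((n\max\{\alpha,n^{-1/(D-d+2)}\})^{-1/d}\big)$. In addition,
$$\min\{G,2E\}\le\big(G(2E)^d\big)^{1/(d+1)}=\tilde O\big(n^{-1/(d+1)}\big).$$
Since $n^{-1/(d+1)}=(n\cdot n^{-1/(d+1)})^{-1/d}$, these two bounds prove the theorem. ∎

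*Proof of the upper bound in Theorem 4.* Validity follows from Lemma 1(b). Let $\omega=n^{-1/d_c}$, and choose $h$ with $\omega\le\varepsilon=\rho^h<\omega/\rho$. For large $n$ we have $h\le H$, so (3) applies.

As $d_c>d+2$, the third term of (3) is at most $1/(n\omega^{d+1})\le\omega$. For the fourth, note that $\vartheta=\theta$ and $d_c(1+\theta)=1+\theta+D$. Hence $\omega\varepsilon^Dn^{1+\theta}\ge\omega^{-\theta}$, and this term is also at most $\omega$. Thus $f^*-V\le\tilde O(\omega)$ on the good event. ∎

## Appendix D. Lower bounds

**The hard instances.** We use two plateaus and hide a peak in one of them. The other plateau keeps the average smooth at its maximum when the adversary removes the peak.

Let $\sigma=1-d/D$ and $\rho_0=\rho^{1/\sigma}\le\rho$. If $\sigma=0$, set $\rho_0=0$, with $0^0=1$. Fix two chains of nested cells $(R_i)$ and $(R_i')$, indexed by depth, with $R_1\ne R_1'$. For a depth $h$ to be chosen, put
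$$j=1+\lceil\sigma h\rceil,\qquad N=K^{h-j}\ge K^{-2}\rho^{-dh},\qquad\Delta=\rho^h/4.$$
Every choice of $h$ below has $N>1$, so $R_j$ contains exactly $N$ cells of depth $h$.

Let $i(x)$ be the largest $i\le j$ with $x\in R_i\cup R_i'$, and define
$$g(x)=\tfrac12-\tfrac14\rho_0^{\,i(x)}\mathbf 1\{i(x)<j\}.$$
For $\zeta\in R_j$, let $B=P_h(\zeta)$ and $\ell(x)=\sup\{i:x\in P_i(\zeta)\}$. With $\rho^\infty=0$, define
$$f_\zeta(x)=\begin{cases}\frac12+\Delta-\frac18\rho^{\ell(x)}&x\in B,\\ g(x)&x\notin B.\end{cases}$$
This function takes values in $[\frac14,\frac34]$ and is maximized at $\zeta$. It satisfies $0\le f_\zeta-g\le\Delta$, and every point outside $B$ is suboptimal by at least $\Delta$.

**Lemma D.1.** *Let $i_0$ be the least integer with $\rho^{i_0}<1/24$, and let $C_0=2K^{i_0}$. Then $f_\zeta\in\mathcal F(1,\rho,C_0,d)$.*

*Proof.* On $P_i(\zeta)$, the suboptimality is at most $\rho^i/8$ if $i\ge h$. It is at most $\Delta+\rho_0^i/4\le\rho^i$ if $i<h$. This gives Assumption 1.

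For Assumption 2, let $x$ have suboptimality at most $3\rho^i$.

Suppose first that $i\ge h+i_0$. Then $3\rho^i<\Delta$, so $x\in B$ and $\rho^{\ell(x)}\le24\rho^i<\rho^{i-i_0}$. Hence $x\in P_{i-i_0}(\zeta)$, which contains $K^{i_0}$ cells of depth $i$.

Suppose now that $i<h+i_0$. Either $i(x)=j\ge\sigma h$, or $\rho_0^{\,i(x)}\le12\rho^i\le\rho^{i-i_0}$. In both cases $i(x)\ge l:=\max\{0,\lceil\sigma(i-i_0)\rceil\}$. Hence $x\in R_l\cup R'_l$, which contains at most $2K^{i-l}\le2K^{i_0}K^{(1-\sigma)i}=C_0\rho^{-di}$ cells of depth $i$. ∎

**Exact evaluations.**

*Proof of Theorem 3.* Put $a'=\max\{a,n^{-1/(d+1)}\}$ and $m=\min\{n,\lceil16na'\rceil\}$. Let $h$ be the least integer with $\rho^{-dh}\ge4K^2m$. Then $N\ge4m$ and $\Delta\ge2c(na')^{-1/d}$ for a suitable $c$. Since $m\ge n^{d/(d+1)}$, we also have $4\Delta\le m^{-1/d}\le m/n$.

Draw $B$ uniformly among the $N$ depth-$h$ cells of $R_j$, and let $\zeta$ be a designated point of $B$. Let $p$ be the probability that the algorithm, run on $f_\zeta$ without noise, recommends a point of $B$. Its average regret is at least $(1-p)\Delta$, so it suffices to show $p\le1/2$.

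We run the algorithm on several instances with the same random seed. The run on $f_\zeta$ agrees with the run on $g$ until $B$ is queried, and the run on $g$ is independent of $B$. Hence $B$ is queried in the first $m$ rounds with probability at most $m/N\le1/4$. If $m=n$, the same argument gives $p\le(n+1)/N\le1/2$.

If $m<n$, consider the adversarial sequence
$$f_t=f_\zeta-\tfrac12\mathbf 1_B\,\mathbf 1\{t\le m\},$$
which takes values in $[0,1]$. Its average equals $g$ outside $B$. On $B$, it is at most $\frac12+\Delta-\frac m{2n}\le\frac12-\frac m{4n}$. The maximum of the average is therefore $1/2$, attained everywhere on $R_j'$.

For $1\le i<j$, the cell $R_i'$ is disjoint from $B$, so the suboptimality on it is at most $\rho_0^i$. Since $D'\ge D-d$, we have $\rho_0\le K^{-1/D'}$. The average thus lies in $\mathcal F(1,K^{-1/D'})$.

The run on this sequence coincides with the run on $f_\zeta$ unless $B$ is queried in the first $m$ rounds. It therefore recommends a point of $B$ with probability at least $p-1/4$. The adversarial guarantee gives
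$$a\ge\Big(p-\frac14\Big)\frac m{4n}.$$
As $m\ge16na$, we obtain $p\le1/2$. ∎

**Noisy evaluations.** Let $\xi_1,\xi_2,\dots$ be independent with density $\varphi(u)=4\cos^2(2\pi u)$ on $[-\frac14,\frac14]$, and let $y_t=f_\zeta(x_t)+\xi_t\in[0,1]$. We have $\|(\sqrt\varphi)'\|_2^2=4\pi^2$. Hence the Hellinger affinity of two shifts of $\varphi$ at distance at most $\Delta$ is at least $1-2\pi^2\Delta^2$.

Given $m$, let $h$ be the least integer with $\rho^{-(d+2)h}\ge(16\pi K)^2m$, and put $h'=h+\lceil2h/D\rceil$. Draw a cell $B'\subseteq R_j$ of depth $h'$ uniformly, and let $\zeta$ be a designated point of $B'$. Then $B=P_h(\zeta)$ is uniform among the $N$ possible cells.

**Lemma D.2.** *For large $m$, and any algorithm that makes $m$ queries and recommends a point, each of the following has probability at most $1/4$: (a) the recommendation lies in $B$; (b) some query lies in $B'$.*

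*Proof.* Let $k=\lfloor(16\pi\Delta)^{-2}\rfloor$. Stop the run if it chooses a $(k+1)$-th query in $B$, before that query is answered.

Fix $\zeta$ and the algorithm's seed, and compare the stopped runs under $f_\zeta$ and under $g$. Answers outside $B$ have the same conditional law, and at most $k$ answers come from $B$. By backward induction over rounds, the affinity of the two transcripts is at least $(1-2\pi^2\Delta^2)^k$. Their total variation distance is therefore at most
$$\sqrt{1-(1-2\pi^2\Delta^2)^{2k}}\le2\pi\Delta\sqrt k\le\tfrac18.$$

Under $g$, the unstopped run is independent of $\zeta$, which gives three bounds.

- It queries $B$ more than $k$ times with probability at most $\frac m{(k+1)N}\le16\pi^2K^2m\rho^{(d+2)h}\le\frac1{16}$.
- It recommends a point of $B$ with probability at most $1/N\le1/16$, for large $m$.
- It queries $B'$ with probability at most $\frac{m}{NK^{h'-h}}\le K^2m\rho^{(d+2)h}\le\frac1{16}$, since $K^{h'-h}\ge\rho^{-2h}$.

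The union of the stopping event with either (a) or (b) is determined by the stopped transcript. Its probability is at most $1/8$ under $g$, and hence at most $1/4$ under $f_\zeta$. ∎

*Proof of Proposition 2.* Take $m=n$. By Lemma D.2(a), the average regret is at least $3\Delta/4\ge cn^{-1/(d+2)}$.

For the adversarial claim, take $d=D$. Every realization of $f_t=f_\zeta+\xi_t$ is an adversarial sequence. Its average differs from $f_\zeta$ by a constant, so it lies in $\mathcal F(1,\rho)$ and has the same suboptimality function. Some realization has regret at least the mean. ∎

*Proof of the lower bound in Theorem 4.* Take $m=\lceil n^{1-1/d_c}\rceil$ and $\varepsilon=\rho^{h'}$. Since $d_c-1=D(d+2)/(D+2)$, the definitions of $h$ and $h'$ give, for a constant $c_2>0$,
$$c_2n^{-1/d_c}\le\varepsilon\le m^{-1/(d_c-1)}\le n^{-1/d_c}\le m/n.$$
Consider the sequence
$$f_t=f_\zeta+\xi_t-\tfrac14\mathbf 1_{B'}\mathbf 1\{t\le m\},$$
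which takes values in $[0,1]$, and let $\bar\xi=\frac1n\sum_t\xi_t$. Outside $B'$, the function $f_\zeta$ is suboptimal by at least $\varepsilon/8$. On $B'$, the average is lowered by $m/(4n)\ge\varepsilon/4$. The supremum of the average is therefore at most $f_\zeta^*-\varepsilon/8+\bar\xi$. A valid output is at most this number with probability at least $3/4$.

By Lemma D.2(b), the run on this sequence coincides with the noisy run on $f_\zeta$ with probability at least $3/4$. Since $d_c>2$, we have $n\varepsilon^2\to\infty$, so Chebyshev's inequality gives $\mathbb P(\bar\xi>\varepsilon/16)\le1/4$ for large $n$.

Consequently, the noisy run outputs $V\le f_\zeta^*-\varepsilon/16$ with probability at least $1/4$. For some $\zeta$, we thus have $\mathbb E(f_\zeta^*-V)_+\ge\varepsilon/64$. ∎
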